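# The Optimal Dimension-Free Rate of Nonconvex–Strongly-Concave Minimax Optimization under Arbitrary Masks Is 1/log Q

Claude

*Autonomous unpublished manuscript*

## Abstract

In submodel training, client resources decide which parameters are trained in each round. Convergence is then measured by the squared gradient on the trained parameters, averaged over $Q$ rounds. For smooth minimization with exact partial gradients, this quantity is $O(1/Q)$ for every sequence of masks. We show that minimax optimization is exponentially slower.

Consider $L$-smooth nonconvex–strongly-concave problems with initial duality gap at most $\Delta$, a fixed condition number $\kappa\ge2$, and exact partial gradients. The optimal dimension-free rate is $\Theta(L\Delta/\log Q)$. A new checkpoint algorithm attains it for all mask sequences, with $\lceil\log_2Q\rceil$ queries per round. The lower bound holds in high dimension for every randomized first-order algorithm with a bounded query budget and search radius. It also holds for a quadratically penalized sharpness-aware objective with two clients.

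If masks are unions of $m\ge4$ fixed blocks, $\kappa\ge5$ is fixed and $\varepsilon$ is small, the optimal number of rounds in which the trained gradient exceeds $\varepsilon$ is $2^mL\Delta/\varepsilon^2$, up to factors polynomial in $m$. For minimization it is at most $2L\Delta/\varepsilon^2$.

## 1 Introduction

Robust learning and AUC maximization over $N$ clients lead to the distributed minimax problem

$$\min_x\max_y\Big\{f(x,y)=\frac1N\sum_{i=1}^Nf_i(x,y)\Big\}.\tag{1}$$

Sharpness-aware training is another example. Client $i$ has a loss $\mathcal L_i$ and its own perturbation $y_i$ of the model. In penalized form, the objective is

$$f(x,y)=\frac1N\sum_{i=1}^N\Big[\mathcal L_i(x+y_i)-\frac\lambda2\|y_i\|^2\Big].\tag{2}$$

When clients cannot train the whole model, only a set $K_q$ of the coordinates of $z=(x,y)$ is trained in round $q$. This mask follows the available resources, so it need not be random or periodic. A coordinate may never be trained, and the full gradient therefore cannot be controlled. The natural measure is

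$$\mathcal R_Q=\frac1Q\sum_{q=1}^Q\mathbb E\|P_{K_q}\nabla f(z_q)\|^2,\tag{3}$$

where $z_q$ is the global model at the start of round $q$ and $P_K$ is the coordinate projection.

For minimization, arbitrary masks cost nothing under this measure. If $f$ is $L$-smooth, the step $z_{q+1}=z_q-P_{K_q}\nabla f(z_q)/L$ and the descent lemma give

$$\sum_q\|P_{K_q}\nabla f(z_q)\|^2\le2L\big(f(z_1)-\inf f\big).\tag{4}$$

The SubDisMO paper (Anonymous) poses the corresponding problem for minimax optimization. It bounds the gradient on the trained parameters by $O(1/\sqrt{QT\mathcal C^*})$ plus pruning and heterogeneity errors. Here $T$ counts local steps and $\mathcal C^*$ is the least number of clients holding a trained parameter. That rate concerns the unperturbed loss and uses a perturbation radius of $1/\sqrt Q$. It leaves open what is possible when the maximizing player does not vanish.

There are two obstacles. *1) For algorithm design,* the objective is no longer a potential. Training new coordinates of $y$ can undo earlier progress in $x$. Waiting for a complete gradient does not help, because every round of waiting counts in (3). *2) For lower bounds,* the usual chain constructions spend $\varepsilon^2/L$ of the initial gap on each link, so their length is only polynomial. An exponential bound must reuse the same gap many times.

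We resolve both for $L$-smooth nonconvex–strongly-concave problems with condition number $\kappa$ and initial duality gap at most $\Delta$. Gradients are exact unless stated otherwise. Our lower bounds are high-dimensional and cover all randomized algorithms with a bounded query budget and search radius.

- We give an algorithm with $\mathcal R_Q=O(\kappa^3L\Delta/\log Q)$ for every mask sequence (Theorem 1).
- We prove $\mathcal R_Q=\Omega(L\Delta/\log Q)$ for $\kappa\ge2$, even for growing masks known in advance (Theorem 2). The same bound holds for (2) with two clients and $\kappa=3$ (Theorem 3).
- For masks built from $m\ge4$ fixed blocks, fixed $\kappa\ge5$ and small $\varepsilon$, we determine the optimal number of rounds with trained gradient above $\varepsilon$. It is $2^mL\Delta/\varepsilon^2$ up to polynomial factors in $m$ (Theorem 4).

Removing any one ingredient restores a polynomial rate. Without a maximizing player, (4) applies. With full masks, gradient descent–ascent has rate $O(1/Q)$ for fixed $\kappa$ (Lin et al., 2020). In (2) with identical client losses, one can keep $y=0$ and apply (4).

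## 2 Related work

Analyses of submodel training mostly concern minimization (Mohtashami et al., 2022; Wang et al., 2023; Zhou et al., 2023). Shulgin & Richtárik (2023) and Deng et al. (2025) study the error caused by evaluating gradients at a pruned model. Our obstruction is different, since it persists when that error is zero.

With full gradients, nonconvex–strongly-concave problems have polynomial complexity. Lower bounds are known in the deterministic, stochastic and finite-sum settings (Zhang et al., 2021; Zhang et al., 2026; Peng et al., 2026). Block methods for variational inequalities choose blocks randomly or cyclically (Diakonikolas, 2024; Wei et al., 2026). Totally asynchronous iterations allow irregular orders, under conditions such as contraction in a block-maximum norm (Feyzmahdavian & Johansson, 2021).

The closest results we know are the quasi-orthogonality theorems for Galerkin methods (Feischl, 2022; Gantumur, 2026; Feischl & Niederkofler, 2026). In our terms, they give a polynomial rate for (3) when the masks are nested and the problem is strongly monotone. They do not cover non-nested masks or general nonconvex objectives.

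We borrow three techniques. Gated chains and randomly hidden directions come from Carmon et al. (2020). Tracking the inner maximizer follows Lin et al. (2020). Selecting a random dyadic scale resembles selective prediction (Drucker, 2013; Qiao & Valiant, 2019).

## 3 Methodology

The masks $K_1,\dots,K_Q$ are fixed in advance and unknown to the algorithm. Round $q$ has three steps.

1. The server publishes a model $z_q$.
2. The mask $K_q$ is revealed.
3. The algorithm adaptively queries points $z$ and receives $P_{K_q}\nabla f(z)$.

A round is **$\varepsilon$-bad** if $\|P_{K_q}\nabla f(z_q)\|>\varepsilon$.

Untrained parameters are frozen but take part in the evaluation, so there is no pruning error. Local steps on a pruned submodel are the special case in which all queries are supported on $K_q$.

**Definition 1** (Admissible algorithm). A randomized algorithm is *$(T,R)$-admissible* if it makes at most $T$ queries per round and all its queries and published models have norm at most $R$. The finite numbers $T,R$ may depend arbitrarily on $Q$ and the problem constants, but not on the dimension.

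**Dyadic checkpoints.** Let $n=\lceil\log_2Q\rceil$, and append empty masks so that there are $2^n$ rounds. Label the rounds by the strings in $\{0,1\}^n$, in lexicographic order. For a string $u$, let $W_u$ be the union of the masks of all rounds with prefix $u$.

Every string has a checkpoint $z^u=(x^u,y^u)$, with $z^\emptyset=0$. During the rounds with prefix $u0$, the server assembles $g^u=P_{W_{u0}}\nabla f(z^u)$. The two children of $u$ receive

$$z^{u0}=z^u,\qquad x^{u1}=x^u-\eta g^u_x,\qquad y^{u1}=P_{W_{u0}}\big(y^u+g^u_y/L\big).\tag{5}$$

The projection resets the coordinates of $y$ that were not trained in that window.

> **Algorithm 1: Dyadic checkpoint descent–ascent**
>
> **Initialize:** $z^\emptyset=0$, all $g^u=0$, and $\eta=1/(150\kappa^3L)$.
>
> **For** each round $q\in\{0,1\}^n$:
> 1. Form the checkpoints of all prefixes of $q$ by (5).
> 2. Publish $z_q=z^u$, where $u$ is uniform among the $n$ proper prefixes of $q$.
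> 3. For every $u$ such that $u0$ is a prefix of $q$, query $P_{K_q}\nabla f(z^u)$. Copy into $g^u$ the entries not yet filled.

The server stores $O(\log Q)$ vectors and makes at most $n$ queries per round. If the masks grow, every query is supported on the current mask, so clients need only the pruned submodel.

**Fixed blocks.** Now suppose that the coordinates are partitioned into $m$ known blocks and that every mask is a union of blocks. We identify masks with subsets of $[m]$.

For each $S\subseteq[m]$, the server maintains a *run* of descent–ascent on the blocks in $S$, started at zero, with step sizes $\eta$ and $1/L$. The run has a current point $z^S$ and a set $C(S)\subsetneq S$ of blocks on which $\nabla f(z^S)$ is known. The run for $S=\emptyset$ is finished from the start.

> **Algorithm 2: Descent–ascent over subsets of blocks**
>
> **For** each round $q$:
> 1. Set $S_0=[m]$ and $S_{i+1}=C(S_i)$, stopping at the first finished run $S_j$. Publish $z^{S_j}$.
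> 2. If $K_q\subseteq S_j$, end the round. Otherwise let $S=S_i$ for the largest $i$ with $K_q\subseteq S_i$. Query $z^S$ and add $K_q$ to $C(S)$.
> 3. If now $C(S)=S$, test whether $\|P_S\nabla f(z^S)\|\le\varepsilon$. If so, declare the run finished. If not, take one step and reset $C(S)=\emptyset$.

## 4 Theoretical Analysis

Let $\mathcal F(L,\kappa,\Delta)$ be the class of functions, in any dimension, that satisfy the following assumptions. The symbols $c,C$ denote positive absolute constants.

**Assumption 1** (Smoothness). The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 2** (Strong concavity). Each $f(x,\cdot)$ is $\mu$-strongly concave, where $\mu=L/\kappa$.

**Assumption 3** (Initial duality gap). We have $\max_yf(0,y)-\inf_xf(x,0)\le\Delta$.

For minimization, $\Delta$ is the usual initial suboptimality. Objective (2) satisfies all three assumptions, for suitable constants, if the losses are smooth, $\lambda$ exceeds their smoothness constant, and their average is bounded below.

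### 4.1 Convergence analysis

**Lemma 1** (Restricted value functions). *For a coordinate set $W$, let $\Phi_W(x)=\max_{y=P_Wy}f(x,y)$, with maximizer $y_W(x)$. Then $y_W$ is $\kappa$-Lipschitz, and $\nabla\Phi_W(x)=\nabla_xf(x,y_W(x))$ is $2\kappa L$-Lipschitz. For $U\subseteq W$,*

$$\Phi_W(x)-\Phi_U(x)\ge\frac\mu2\|y_W(x)-y_U(x)\|^2.\tag{6}$$

The sets $W_u$ shrink along every branch of the checkpoint tree. By (6), the value function can only decrease when the set shrinks, and that decrease pays for the movement of the inner maximizer.

**Theorem 1** (Upper bound). *Let $f\in\mathcal F(L,\kappa,\Delta)$ and $Q\ge2$. Allow the assembled vectors $g^u$, supported on $W_{u0}$, to have errors with $\mathbb E\|g^u-P_{W_{u0}}\nabla f(z^u)\|^2\le\zeta^2$. For every mask sequence, Algorithm 1 satisfies*

$$\mathcal R_Q\le C\Big(\frac{\kappa^3L\Delta}{\log Q}+\kappa^2\zeta^2\Big).$$

The proof is in Appendix C.

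**Remark 1** (Covering number). Suppose that the clients share a data distribution and that stochastic gradients are unbiased with variance at most $\sigma^2$. Let each trained coordinate be averaged over at least $\mathcal C^*$ clients, each using $B$ fresh samples per query. Summing the coordinate variances gives $\zeta^2\le\sigma^2/(B\mathcal C^*)$.

### 4.2 Lower bounds

**Lemma 2** (Hard instance). *For every $n\ge1$ there are $f\in\mathcal F(C,2,Cn)$ and masks $\emptyset=K_0\subseteq K_1\subseteq\dots\subseteq K_{2^n}$ such that $\|P_{K_q}\nabla f(z)\|\ge1$ for every $q\ge1$ and every $z$ supported on $K_{q-1}$.*

The instance is a binary tree. Descending one branch uses $O(n)$ of the gap. Newly trained coordinates of $y$ then close that branch, which returns the spent gap and forces a descent to the next leaf.

**Theorem 2** (Lower bound). *Fix $L,\Delta>0$, $\kappa\ge2$, $Q\ge2$ and any $T,R$. In sufficiently high dimension there are growing masks and a distribution over $\mathcal F(L,\kappa,\Delta)$ with the following property. For every $(T,R)$-admissible algorithm, even one that knows the masks, with probability at least $9/10$,*

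$$\|P_{K_q}\nabla f(z_q)\|^2\ge\frac{cL\Delta}{\log Q}\qquad\text{for all }q\le Q.$$

**Theorem 3** (Sharpness-aware training). *For $\kappa\ge3$, Theorem 2 holds with objectives of the form (2) and $N=2$. In these instances the model and both perturbations have the same mask in every round.*

The proofs are in Appendix D. Theorems 1 and 2 give the optimal rate.

**Corollary 1.** *Fix $\kappa\ge2$ and assume exact gradients. The best worst-case value of $\mathcal R_Q$ over admissible algorithms is $\Theta(L\Delta/\log Q)$. For $\varepsilon^2\le cL\Delta$, the horizon $Q\ge2$ needed to guarantee $\mathcal R_Q\le\varepsilon^2$ is $\exp(\Theta(L\Delta/\varepsilon^2))$.*

**Remark 2** (Local steps and clients). The constant in Theorem 2 does not depend on $T$, and all clients may hold the same function. Hence no dimension-free bound that decays as a power of $Q$ holds for (1) under arbitrary masks, for any number of local steps or clients. If never-trained parameters must stay at zero, Lemma 2 gives the bound even for an algorithm that knows $f$.

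**Remark 3** (Useful masks). The hard schedule does not waste rounds on parameters that are already stationary. With $\varepsilon^2$ of order $L\Delta/\log Q$, every mask carries gradient larger than $\varepsilon$. By (4), minimization allows at most $2L\Delta/\varepsilon^2$ such rounds. Minimax optimization can force exponentially many.

### 4.3 A fixed number of blocks

**Theorem 4** (The price of $m$ blocks). *Suppose that masks are unions of $m$ fixed blocks and gradients are exact.*

*(a) For every $f\in\mathcal F(L,\kappa,\Delta)$ and every mask sequence, Algorithm 2 has at most*

$$m2^m\big\lceil C\kappa^3L\Delta/\varepsilon^2\big\rceil$$

*$\varepsilon$-bad rounds. It makes at most one query per round.*

*(b) Let $m\ge4$, $\kappa\ge5$ and $\varepsilon^2\le cL\Delta/m^4$. For every admissible algorithm there are, in sufficiently high dimension, a function in $\mathcal F(L,\kappa,\Delta)$, a partition into $m$ blocks and a finite mask sequence for which the expected number of $\varepsilon$-bad rounds is at least*

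$$c\,\frac{2^m}{m^4}\cdot\frac{L\Delta}{\varepsilon^2}.$$

The proof is in Appendix E. In the random schedule used for (b), each block is trained in at least half of the rounds on average. Frequent training of every parameter therefore does not remove the factor $2^m$.

## 5 Conclusion

For smooth nonconvex–strongly-concave problems with finite initial duality gap and fixed $\kappa\ge2$, arbitrary masks slow the dimension-free rate for the trained gradient from $1/Q$ to $1/\log Q$. Dyadic checkpoints attain the latter rate. A polynomial guarantee for resource-aware minimax optimization needs further assumptions on the schedule or the objective, which minimization does not need.

## References

Anonymous. Generalized resource-aware distributed minimax optimization. Manuscript under double-blind review.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

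Y. Deng, F. Qiao, and M. Mahdavi. On the convergence and stability of distributed sub-model training. arXiv:2511.06132, 2025.

J. Diakonikolas. A block coordinate and variance-reduced method for generalized variational inequalities of Minty type. arXiv:2411.00979, 2024.

A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 2013.

M. Feischl. Inf-sup stability implies quasi-orthogonality. arXiv:2008.12198, 2022.

M. Feischl and D. Niederkofler. Quasi-orthogonality is a geometric property. arXiv:2611.25919, 2026.

H. R. Feyzmahdavian and M. Johansson. Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. arXiv:2109.04522, 2021.

T. Gantumur. Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods. arXiv:2609.16265, 2026.

T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

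A. Mohtashami, M. Jaggi, and S. Stich. Masked training of neural networks with partial gradients. *AISTATS*, 2022.

Y. Peng, Z. Tang, and W. Jia. On the complexity of finite-sum nonconvex-strongly-concave minimax optimization with exact proximal oracles. arXiv:2611.04806, 2026.

M. Qiao and G. Valiant. A theory of selective prediction. *COLT*, 2019.

E. Shulgin and P. Richtárik. Towards a better theoretical understanding of independent subnetwork training. arXiv:2306.16484, 2023.

Y. Wang et al. Theoretical convergence guaranteed resource-adaptive federated learning with mixed heterogeneity. *KDD*, 2023.

Y. Wei, X. Cai, and J. Diakonikolas. Adaptive delayed-update cyclic algorithm for variational inequalities. arXiv:2603.29128, 2026.

S. Zhang, Q. Wu, and J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.

S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, and N. He. The complexity of nonconvex-strongly-concave minimax optimization. *UAI*, 2021.

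H. Zhou, T. Lan, G. Venkataramani, and W. Ding. Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. *NeurIPS*, 2023.

# Appendix

## A Notations

The nodes of the binary tree of depth $n$ are the binary strings of length at most $n$. Leaves are ordered lexicographically. Given a current leaf, a node is *visited* if it is a prefix of that leaf or of an earlier one.

Fix a smooth nondecreasing function $\phi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. Let $\chi(t)=\pi/2+\arctan t\in(0,\pi)$. Both have bounded first and second derivatives. Since $\chi'>0$ everywhere and $\chi'\ge1/2$ on $[-1,1]$,

$$t-4\chi'(t)\le-1\qquad\text{for all }t\le1.\tag{7}$$

## B Preliminary Lemmas

**Proof of Lemma 1.** We have $P_W\nabla_yf(x',y_W(x'))=0$ for every $x'$. Strong concavity and smoothness therefore give

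$$\mu\|y_W(x)-y_W(x')\|\le\|P_W\nabla_yf(x,y_W(x'))\|\le L\|x-x'\|.$$

The formula for $\nabla\Phi_W$ is the envelope theorem, and its Lipschitz constant is at most $L(1+\kappa)$. Inequality (6) is quadratic growth around the maximizer $y_W(x)$. ∎

**Scaling.** If $f\in\mathcal F(L_0,\kappa,\Delta_0)$ and $\rho^2=L_0\Delta/(L\Delta_0)$, then $(\Delta/\Delta_0)f(\cdot/\rho)\in\mathcal F(L,\kappa,\Delta)$. Squared gradient norms are multiplied by $L\Delta/(L_0\Delta_0)$.

**Lifting.** Let $f(z)=h(z)+\frac12\sum_{j=1}^pc_jz_j^2$. Replace each coordinate by a vector $Z_j\in\mathbb R^D$, which inherits its membership in masks. For independent uniform unit vectors $\xi_j$, put

$$\hat Z=(\langle\xi_j,Z_j\rangle)_{j\le p},\qquad f^\xi(Z)=h(\hat Z)+\frac12\sum_jc_j\|Z_j\|^2.$$

Projecting onto the $\xi_j$ shows that

$$\|P_K\nabla f^\xi(Z)\|\ge\|P_K\nabla f(\hat Z)\|.\tag{8}$$

After a rotation, $f^\xi$ is $f$ plus separate quadratics of curvature $c_j$. It thus stays in $\mathcal F(L,\kappa,\Delta)$ if $c_j\in[0,L]$ for minimizing coordinates and $c_j\in[-L,-\mu]$ for maximizing ones.

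**Lemma 3** (Hidden directions). *Fix masks $K_q$, coordinate sets $\emptyset=A_0\subseteq\dots\subseteq A_Q$, and $\tau>0$. Call $z$ $q$-small if $|z_j|\le\tau$ for all $j\notin A_q$. Suppose that*

$$\partial_jh(z)=0\quad\text{whenever }z\text{ is }q\text{-small and }j\in K_q\setminus A_q.\tag{9}$$

*Let $D$ be large enough in terms of $p,Q,T,R,\tau$. Then for every $(T,R)$-admissible algorithm run on $f^\xi$, with probability at least $9/10$, the model $Z$ published in each round $q$ has $(q-1)$-small $\hat Z$.*

*The same holds if up to three coordinates that enter the sets $A_q$ together share one direction.*

*Proof.* Define a simulated oracle whose answer in round $q$, for $j\in K_q$, is

$$c_jZ_j+\mathbf 1\{j\in A_q\}\,\partial_jh(\hat Z)\,\xi_j.$$

Fix $j$, the algorithm's random seed, and all other directions. While $j\notin A_q$, the simulated answers depend on $\xi_j$ only through its inner products with vectors the algorithm has submitted. Consider these vectors, together with those in the published models up to and including the first round with $j\in A_q$. There are at most $M=3Q(T+1)$ of them.

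Apply Gram–Schmidt to them in order, obtaining $e_1,e_2,\dots$. Each $e_i$ is determined by the earlier inner products $\langle\xi_j,e_k\rangle$, $k<i$. Given those products, the remaining component of $\xi_j$ is rotation invariant. Hence $\mathbb E\langle\xi_j,e_i\rangle^2\le1/(D-M)$.

By Markov's inequality, some submitted vector has inner product with $\xi_j$ larger than $\tau$ in absolute value with probability at most $R^2M/(\tau^2(D-M))$. Choose $D$ so that $p$ times this bound is at most $1/10$.

Outside these events, all round-$q$ queries are $q$-small and all published models are as claimed. By (9), the simulated answers then equal the true ones. The two executions coincide by induction. ∎

Setting the coordinates outside $A_{q-1}$ of a $(q-1)$-small point to zero changes the gradient by at most $L\tau\sqrt p$. We take $\tau$ small enough that this is less than half the gradient bound being proved.

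## C Convergence Analysis

**Proof of Theorem 1.** Rescale so that $L=1$ and $\mu=1/\kappa$. Padding to $2^n$ rounds costs at most a factor of two.

Fix the realized errors, and hence all checkpoints. Draw a uniform leaf and let $u_l$ be its prefix of length $l$. Write

$$W_l=W_{u_l},\quad U_l=W_{u_l0},\quad(x_l,y_l)=z^{u_l},\quad(x_l^+,y_l^+)=z^{u_l1}.$$

Given $u_l$, the path turns left or right with equal probability. A left turn keeps the checkpoint and gives $W_{l+1}=U_l$. A right turn moves to $(x_l^+,y_l^+)$. In both cases $W_{l+1}\subseteq W_l$.

Let $\zeta_l$ be the norm of the error in $g^{u_l}$, and define

$$s_l=\|x_l^+-x_l\|,\qquad e_l=\|y_l-y_{W_l}(x_l)\|,$$

$$d_l=\|y_{W_l}(x_{l+1})-y_{W_{l+1}}(x_{l+1})\|,\qquad b_l=\|P_{W_l}\nabla\Phi_{W_l}(x_l)\|.$$

For any such sequence, put $[a]=(\mathbb E\sum_{l<n}a_l^2)^{1/2}$, with expectation over the leaf. This is a norm.

*Step 1: descent.* The $x$-part of $g^{u_l}$ has norm $s_l/\eta$ and lies within $e_l+\zeta_l$ of $P_{U_l}\nabla\Phi_{W_l}(x_l)$. By Lemma 1,

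$$\Phi_{W_l}(x_l^+)\le\Phi_{W_l}(x_l)-(\eta^{-1}-\kappa)s_l^2+(e_l+\zeta_l)s_l,$$

$$\Phi_{W_{l+1}}(x_{l+1})\le\Phi_{W_l}(x_{l+1})-\frac{d_l^2}{2\kappa}.$$

Moreover, $\Phi_{W_0}(0)\le\max_yf(0,y)$ and $\Phi_{W_n}(x_n)\ge f(x_n,0)$. Sum over $l$, use that each right turn has probability $1/2$, and apply Cauchy–Schwarz:

$$(\eta^{-1}-\kappa)[s]^2+\kappa^{-1}[d]^2\le2\Delta+([e]+[\zeta])[s].\tag{10}$$

*Step 2: tracking the maximizer.* Put $d_l'=\|y_{W_l}(x_l)-y_{U_l}(x_l)\|$. This equals $d_l$ on a left turn, so $[d']\le\sqrt2[d]$.

The map $y\mapsto P_{U_l}(y+\nabla_yf(x_l,y))$ is $(1-1/\kappa)$-Lipschitz and fixes $y_{U_l}(x_l)$. Therefore

$$\|y_l^+-y_{U_l}(x_l)\|\le(1-1/\kappa)e_l+d_l'+\zeta_l.$$

The triangle inequality and Lemma 1 now give

$$e_{l+1}\le\begin{cases}e_l+d_l&\text{on a left turn},\\(1-1/\kappa)e_l+2d_l'+\zeta_l+\kappa s_l+d_l&\text{on a right turn}.\end{cases}$$

Given $u_l$, the multiplier of $e_l$ has mean square at most $1-1/(2\kappa)\le(1-1/(4\kappa))^2$. Also $e_0^2\le2\kappa\Delta$, by (6) with $U=\emptyset$. Taking norms,

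$$[e]\le\sqrt{2\kappa\Delta}+\Big(1-\frac1{4\kappa}\Big)[e]+4[d]+\kappa[s]+[\zeta],$$

and hence

$$[e]\le4\kappa\big(\sqrt{2\kappa\Delta}+4[d]+\kappa[s]+[\zeta]\big).\tag{11}$$

*Step 3: coordinates not yet seen.* By the estimate on $g^{u_l}$ in Step 1 and by Lemma 1,

$$b_{l+1}\le\begin{cases}s_l/\eta+e_l+\zeta_l+d_l&\text{on a left turn},\\b_l+2\kappa s_l+d_l&\text{on a right turn}.\end{cases}$$

The function $\Phi_{W_0}$ is $2\kappa$-smooth and $\Phi_{W_0}(0)-\inf\Phi_{W_0}\le\Delta$, so $b_0^2\le4\kappa\Delta$. The multiplier of $b_l$ has conditional mean square $1/2$. Thus

$$(1-2^{-1/2})[b]\le2\sqrt{\kappa\Delta}+(\eta^{-1}+2\kappa)[s]+[e]+[\zeta]+[d].\tag{12}$$

*Step 4: combining the bounds.* Substituting (11) in (10) gives

$$(\eta^{-1}-5\kappa^2)[s]^2+\frac{[d]^2}\kappa\le2\Delta+\big(4\kappa\sqrt{2\kappa\Delta}+16\kappa[d]+5\kappa[\zeta]\big)[s].$$

By Young's inequality, the three products on the right are at most

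$$\Delta+8\kappa^3[s]^2,\qquad\frac{[d]^2}{2\kappa}+128\kappa^3[s]^2,\qquad\frac{[\zeta]^2}\kappa+7\kappa^3[s]^2.$$

Since $\eta^{-1}=150\kappa^3$, we obtain

$$2\kappa^3[s]^2+\frac{[d]^2}{2\kappa}\le3\Delta+\frac{[\zeta]^2}\kappa.$$

Let $\Gamma^2=\kappa^3\Delta+\kappa^2[\zeta]^2$. Then $\kappa^3[s]+\kappa[d]\le C\Gamma$, and (11) and (12) give $[e]+[b]\le C\Gamma$.

Comparing with the point $(x_l,y_{W_l}(x_l))$ shows that $\|P_{W_l}\nabla f(x_l,y_l)\|\le b_l+e_l$. The mask of the sampled leaf lies in every $W_l$, and the published level is uniform. So the average in (3), given the errors, is at most $C\Gamma^2/n$. Finally, $\mathbb E[\zeta]^2\le n\zeta^2$. ∎

**Admissibility.** Assumptions 1 and 3 give $\|\nabla f(0)\|^2\le2L\Delta$. With exact gradients, a descent–ascent step therefore maps a point of norm $r$ to one of norm at most $2r+\sqrt{2\Delta/L}$. Every point used by Algorithm 1 is at most $n$ steps from zero, so the algorithm is admissible. The same holds for Algorithm 2, by the bound on run lengths in Appendix E.

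## D Lower Bounds

**Proof of Lemma 2.** Give each node $u$ two variables $x_u,y_u$. Let $p(u)$ be its parent, and define

$$g_0(x)=\sum_u\Big(\frac12x_u^2-4\phi(x_{p(u)})\chi(x_u)\Big),$$

where the factor $\phi(x_{p(u)})$ is $1$ at the root. Its derivatives have the form

$$\partial_ug_0(x)=x_u-t_u(x),\qquad4\phi(x_{p(u)})\chi'(x_u)\le t_u(x)\le C_0,\tag{13}$$

for an absolute constant $C_0$.

Each variable occurs in at most three products, so $g_0$ is $\ell$-smooth for an absolute constant $\ell\ge10$. We have $g_0(0)=-2\pi$, and $\nabla g_0(0)$ equals $-4$ at the root and zero elsewhere. It follows that $g_0(x)\ge-\ell(1+\|x\|^2)$.

Set $r=3(1+C_0)\sqrt{n+1}$, $\beta=10\ell$, $\lambda=50\ell$, and

$$g(x)=g_0(x)+2\ell(\|x\|-r)_+^2,\qquad f(x,y)=g(x)+\beta\langle x,y\rangle-\frac\lambda2\|y\|^2.$$

The function $g$ is $5\ell$-smooth and at least $-\ell(1+2r^2)$. Hence $f$ is $60\ell$-smooth and $50\ell$-strongly concave in $y$. Its gap is at most $\ell(1+2r^2)=O(n)$. The penalty in $g$ has gradient $\omega x$, where $\omega\ge0$, and $\omega=0$ if $\|x\|\le r$.

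Identify round $q$ with the $q$-th leaf. Let $\Pi$ be its root-to-leaf path, and let $V$ be the set of visited nodes outside $\Pi$. Define

$$K_q=\{x_u:u\in\Pi\cup V\}\cup\{y_u:u\in V\}.$$

A node that has left the path never returns to it, so the masks grow.

Let $z$ be supported on $K_{q-1}$. Then $x$ is supported on $\Pi\cup V$, $y_\Pi=0$, and $x$ vanishes at the current leaf. Suppose that $\|P_{K_q}\nabla f(z)\|<1$.

For $u\in\Pi$, we have $\partial_{x_u}f=(1+\omega)x_u-t_u$, so $|x_u|\le1+C_0$. Thus $\|x_\Pi\|\le r/3$. On $V$, since $\beta^2/\lambda=2\ell$,

$$\nabla_{x_V}f+\frac\beta\lambda\nabla_{y_V}f=(\nabla g_0(x))_V+(\omega+2\ell)x_V.$$

The left side has norm less than $2$. The root is not in $V$, so $\|(\nabla g_0(x))_V\|\le\ell\|x\|$. Therefore

$$2\ell\|x_V\|\le2+\ell\|x_V\|+\ell\|x_\Pi\|.$$

It follows that $\|x\|\le2\|x_\Pi\|+1\le r$, and so $\omega=0$.

Now descend along $\Pi$. Whenever $\phi(x_{p(u)})=1$, inequalities (7) and (13) force $x_u>1$, and hence $\phi(x_u)=1$. Starting from the root, this reaches the current leaf, where $x$ vanishes. This is a contradiction. ∎

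**Proof of Theorem 2.** Take $n=\lceil\log_2Q\rceil$ and the first $Q$ masks of Lemma 2. Lift $f$ with $c_j=0$ for $x$ and $c_j=-\lambda$ for $y$. Apply Lemma 3 with $A_q=K_q$, for which (9) is vacuous.

By Lemma 2 and (8), with probability at least $9/10$ every round has trained gradient at least $1/2$. Scaling from $L_0=O(1)$ and $\Delta_0=O(n)$ finishes the proof. ∎

**Proof of Theorem 3.** Keep $f,g,\beta,\lambda$ from Lemma 2. The model is now $(x,w)$, and the two client losses are

$$\mathcal L_\pm(x,w)=g(x)\pm\beta\langle x,w\rangle.$$

They are $15\ell$-smooth and have average $g$. Let $F$ be the objective (2) for these losses. It is $50\ell$-smooth and $17.5\ell$-strongly concave in the perturbations, so its condition number is at most $3$. At the zero model, its maximum over perturbations is at most $g(0)+16/(70\ell)<0$. Its gap is therefore $O(n)$.

Write the two perturbations as $(\bar a\pm a,\bar b\pm b)$. Then

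$$\begin{aligned}F={}&\tfrac12g(x+\bar a+a)+\tfrac12g(x+\bar a-a)+\beta\langle x+\bar a,b\rangle+\beta\langle a,w+\bar b\rangle\\&-\tfrac\lambda2\big(\|\bar a\|^2+\|a\|^2+\|\bar b\|^2+\|b\|^2\big).\end{aligned}$$

Give $x,\bar a,a$ the mask of $x$ in Lemma 2, and give $w,\bar b,b$ the mask of $y$. Take a point supported on the previous mask. Let $\gamma$ be the norm of its trained gradient in these variables. This is at most $\sqrt2$ times the norm in the original variables.

Since $\nabla_xF-\nabla_{\bar a}F=\lambda\bar a$, we have $\|\bar a\|\le\gamma/(25\ell)$. Since $\nabla_wF=\beta a$, we have $\|a_V\|\le\gamma/(10\ell)$. On $\Pi$, both $w$ and $\bar b$ vanish, so the derivative in $a$ gives $\lambda\|a_\Pi\|\le\gamma+5\ell\|a\|$. The last two bounds imply $\|a\|\le\gamma/(7\ell)$.

Compare $(\nabla_xF,\nabla_bF)$ with $\nabla f(x,b)$. By Lemma 2,

$$1\le\|P_{K_q}\nabla f(x,b)\|\le\gamma+5\ell(\|\bar a\|+\|a\|)+\beta\|\bar a\|\le3\gamma.$$

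So the trained gradient in the original variables is at least $1/5$.

Lift $F$ in those variables, with $c_j=0$ for the model and $c_j=-\lambda/2$ for the perturbations. Let each model coordinate share its direction with its two perturbations, which preserves the form (2). Lemma 3 with $A_q=K_q$ and scaling give the claim. ∎

## E A Fixed Number of Blocks

**Proof of Theorem 4(a).** Apply Theorem 1 with every mask equal to $S$ and $Q=2^k$. The published checkpoints are then among the first $k$ iterates of run $S$. One of these has $\|P_S\nabla f\|^2\le C\kappa^3L\Delta/k$. So each run finishes after testing at most $k=\lceil C\kappa^3L\Delta/\varepsilon^2\rceil$ points.

If $K_q\subseteq S_j$, the round is not bad. Otherwise the selected run $S_i$ is unfinished, and $K_q\not\subseteq S_{i+1}=C(S_i)$. That run therefore collects a new block. Each of the $2^m$ runs collects at most $mk$ blocks in total. ∎

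**Proof of Theorem 4(b).** Let $n=m-3$, and let $J\ge1$ be an integer chosen at the end.

*Step 1: the function.* Each non-root node $u$ has a minimizing variable $x_u$. Each left child $u0$ also has a maximizing variable $y_{u0}$. Each leaf $v$ has further minimizing variables $w_{v,1},\dots,w_{v,2J}$. For a leaf, put

$$G_v=\pi+\frac1J\sum_{i=1}^{2J}\phi(\sqrt Jw_{v,i-1})\,\chi(\sqrt Jw_{v,i}),$$

where the factor $\phi$ is $1$ for $i=1$. For an internal node, put

$$G_u=\pi+\chi(x_{u0})+\phi(x_{u0})G_{u0}+(1-\phi(x_{u0}))\big(\chi(x_{u1})+\phi(x_{u1})G_{u1}\big).$$

Every $G_u$ is at least $\pi$.

At a leaf, the value, gradient and Hessian have norm $O(1)$, uniformly in $J$. At an internal node, the coefficients of $G_{u0}$ and $G_{u1}$ are nonnegative, sum to at most $1$, and have bounded derivatives. Moving up one level thus adds $O(1)$ to the value bound, $O(n)$ to the gradient bound, and $O(n^2)$ to the Hessian bound. Hence

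$$G_\emptyset=O(n),\qquad\|\nabla G_\emptyset\|=O(n^2),\qquad\|\nabla^2G_\emptyset\|=O(n^3).$$

Choose $\Lambda=Cn^3$ larger than both $1+4\sup\|\nabla^2G_\emptyset\|$ and $16(1+4\sup\|\nabla G_\emptyset\|)$. With $H(t)=\frac12(|t|-\frac14)_+^2$, define

$$h=-4G_\emptyset+\Lambda\sum_{|u|<n}\big(H(x_{u0})-H(x_{u0}-y_{u0})\big),$$

$$f=h+\tfrac12\|x\|^2+\tfrac12\|w\|^2-\tfrac\Lambda2\|y\|^2.$$

This function is $5\Lambda$-smooth and $\Lambda$-strongly concave in $y$. Its gap is at most $4\sup G_\emptyset=O(n)$.

*Step 2: the masks.* The $n+3$ blocks are:

- $B_0$, containing all variables $x_{u0}$;
- $B_l$ for $1\le l\le n$, containing all $x_{u1}$ and $y_{u0}$ with $|u|=l-1$;
- two blocks containing the variables $w_{v,i}$ with $i$ odd and with $i$ even.

Process the leaves in order, spending $J$ rounds on each. At leaf $v$, the mask contains $B_0$, every $B_l$ with $v_l=1$, and one parity block chosen by a fresh fair coin. There are $2^nJ$ rounds.

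For the $t$-th round at $v$, let $i_t\in\{2t-1,2t\}$ have the chosen parity. The set $A_q$ for this round consists of:

- $x_u$ for visited $u$, and $y_{u0}$ for visited $u1$;
- all $w$-variables of earlier leaves;
- $w_{v,i}$ for $i\le i_t$.

These sets increase with $q$.

*Step 3: condition (9).* Take $\tau\le1/(8\sqrt J)$, a $q$-small point, and a coordinate in $K_q\setminus A_q$.

Suppose first that it is $x_{u0}$, $x_{u1}$ or $y_{u0}$. Then $u$ is unvisited. Indeed, if $u$ is visited, then so is $u0$, and so is $u1$ when $v_{|u|+1}=1$. Consequently $\phi(x_u)=0$, which removes the dependence of $G_\emptyset$ on $G_u$. Also $|x_{u0}|,|y_{u0}|\le\tau$, so both $H$-terms have zero derivative.

If it is a $w$-variable of a later leaf $v'$, then $\phi(x_{v'})=0$.

If it is $w_{v,i}$, its parity gives $i\ge i_t+2$. Then $\phi(\sqrt Jw_{v,i-1})=\phi'(\sqrt Jw_{v,i})=0$.

In every case the derivative of $h$ is zero.

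*Step 4: a large derivative.* Take a point supported on $A_{q-1}$. We claim that some partial derivative in one of the two possible masks has magnitude at least $J^{-1/2}$. Suppose not.

We show by induction that $G_u$ has coefficient $1$ in $G_\emptyset$ for every prefix $u$ of $v$. This is true at the root. Assume it for an internal prefix $u$.

If $v$ continues to $u0$, then $x_{u1}=y_{u0}=0$, and

$$\partial_{x_{u0}}f=x_{u0}-4\chi'(x_{u0})-4\phi'(x_{u0})\big(G_{u0}-\chi(0)\big)\le x_{u0}-4\chi'(x_{u0}).$$

By (7), $x_{u0}>1$, so $G_{u0}$ has coefficient $1$.

If $v$ continues to $u1$, then $x_{u0},y_{u0},x_{u1}$ are all trained. Suppose that $x_{u0}>1/2$, and put $a=H'(x_{u0}-y_{u0})$. The inequality $\partial_{x_{u0}}f<1$ and the choice of $\Lambda$ give

$$x_{u0}-\tfrac14-a<\tfrac1{16}.$$

So $a>3/16$. Hence $a=x_{u0}-y_{u0}-1/4$, and the last display says that $y_{u0}<1/16$. But then $\partial_{y_{u0}}f=\Lambda(a-y_{u0})>2$, a contradiction.

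Therefore $\phi(x_{u0})=0$, which gives $\partial_{x_{u1}}f\le x_{u1}-4\chi'(x_{u1})$. By (7), $x_{u1}>1$, so $G_{u1}$ has coefficient $1$. This completes the induction.

At the leaf, put $s_i=\sqrt Jw_{v,i}$. Then

$$\sqrt J\,\partial_{w_{v,i}}f\le s_i-4\phi(s_{i-1})\chi'(s_i).$$

By (7), $s_i>1$ for $i=1,\dots,2J$ in turn. But $w_{v,2J}\notin A_{q-1}$, so $s_{2J}=0$. This proves the claim.

*Step 5: counting bad rounds.* Lift $f$ with $c_j=1$ for $x,w$ and $c_j=-\Lambda$ for $y$. Lemma 3 applies to every coin sequence with the same $D$.

In each round, the projection $\hat Z$ of the published model is $(q-1)$-small with probability at least $9/10$. The current coin is independent of that model and of the hidden directions. By Step 4 and (8), the trained gradient exceeds $1/(2\sqrt J)$ with probability at least $9/20$.

After scaling from $L_0=O(n^3)$ and $\Delta_0=O(n)$, the square of this threshold is at least $c_1L\Delta/(m^4J)$ for an absolute constant $c_1>0$. Take $J=\lfloor c_1L\Delta/(m^4\varepsilon^2)\rfloor\ge1$. The expected number of $\varepsilon$-bad rounds is then at least $\frac9{20}2^{m-3}J$. Averaging over the coins and directions gives a fixed mask sequence and a fixed function with this bound. ∎

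## F Additional Discussion

**Limitations.** The rate in Corollary 1 is tight in $L$, $\Delta$ and $Q$, but we do not determine its dependence on $\kappa$. The two bounds in Theorem 4 differ by a polynomial in $m$ and $\kappa$, and Algorithm 2 stores up to $2^m$ models. For non-nested masks, our algorithms evaluate the frozen parameters; pruning them would add an error to $\zeta$ in Theorem 1. Theorem 3 uses a quadratic penalty, whereas SubDisMO uses a ball constraint, and its two client losses do not have globally bounded gradient heterogeneity. All results are worst-case statements, and we report no experiments.
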